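\documentclass[a4paper,12pt]{article}

\title{\Large Sharp geometric conditions on the diffusion control for stochastic Cahn-Hilliard type and heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dt}{\,\dd t}
\newcommand{\dx}{\,\dd x}
\newcommand{\dB}{\,\dd B}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
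\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\titleformat*{\section}{\normalsize\bfseries\rmfamily}
\titleformat*{\subsection}{\normalsize\bfseries\rmfamily}

\begin{document}
\maketitle

\begin{abstract}
We consider two stochastic semilinear equations of order $2m$: a clamped Cahn-Hilliard type equation on an interval ($m=2$), and the Dirichlet heat equation on a bounded smooth domain of any dimension ($m=1$). The drift control acts on a set $G_0$ with nonempty interior, and the diffusion control on a measurable set $G_1$. The nonlinearities are adapted, globally Lipschitz, vanish at zero and involve derivatives of order less than $m$. We prove that all these equations are approximately null controllable if and only if $G_0\cup G_1$ meets every ball in positive measure. They are all null controllable in arbitrarily short time $T$, at a cost at most $\exp(CT^{-\beta})$ for some $\beta$, if and only if, for some $a<2m$, the set $G_0\cup G_1$ fills a fraction at least $\exp(-r^{-a})$ of every small ball of radius $r$. For sets whose thinness exponent exceeds $2m$, one linear equation fails to be null controllable at any time. In particular, the diffusion control need not act everywhere: suitable open sets of arbitrarily small measure suffice. Under a stronger density condition, which such sets can still satisfy, the drift may also involve derivatives of order $m$.
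\end{abstract}

\noindent{\it Key Words: null controllability, stochastic Cahn-Hilliard equation, stochastic heat equation, diffusion control, thick sets, Carleman estimate}

\section{Introduction and Main Results}
\subsection{Motivation}

The null controllability theory of forward stochastic parabolic equations with general coefficients uses two forces. The first acts in the drift, on an arbitrarily small open set. The second acts in the diffusion, on the whole domain. Tang and Zhang \cite{TZ} introduced this scheme for linear second order equations. It was carried over to fourth order equations in \cite{GCL,LW22}, to globally Lipschitz semilinear heat equations in \cite{HLP}, and to a stochastic Cahn-Hilliard type equation by Zhang, Gao and Yuan \cite{ZGY}. The recent lifting method of L\"u and Wang \cite{LWlift} also requires the diffusion control to act everywhere. A force that prescribes the noise at every point is a strong hypothesis, and \cite[Remark 1.5]{ZGY} asks whether it can be removed, or confined to a part of the domain.

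For the heat equation it can be removed when the noise has a special structure. This is the case for noise coefficients independent of $x$ \cite{Lu11}, for coefficients analytic in $x$ on the torus \cite{LWan,LiuWu}, and under quantitative restrictions on the coupling of Fourier modes \cite{HP}. It cannot be removed in general: Huang and Liu \cite{HL} have constructed a smooth noise coefficient for which a localized drift control does not give null controllability. To our knowledge, these works leave open how large the support of the diffusion control must be when the coefficients are merely bounded and adapted.

We answer this question here. What matters is not the measure of the support but its density at small scales, and the density required is extremely low.

\subsection{Statement of main results}

Let $B$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\{\mathcal F_t\}$ be its augmented natural filtration. The subscript $\mathbb F$ indicates spaces of adapted processes. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of $L^2(G)$, and $\|y\|_\Omega=(\EE\|y\|^2)^{1/2}$. The ball of center $x$ and radius $r$ is $D(x,r)$. We treat the following two cases together.
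\begin{itemize}
\item[(I)] $m=2$, $d=1$, $G=(0,1)$ and $\cA=\partial_x^4$, with $y=y_x=0$ on $\partial G$.
\item[(II)] $m=1$, $G\subset\RR^d$ is a bounded connected smooth domain and $\cA=-\Delta$, with $y=0$ on $\partial G$.
\end{itemize}
In both cases the domain of $\cA$ is $H^{2m}(G)\cap H^m_0(G)$. Put $J_iy=(y,\nabla y,\dots,\nabla^iy)$. Let $G_0,G_1\subset G$ be measurable, assume that $G_0$ has nonempty interior, and set
\[
E=G_0\cup G_1 .
\]
The controlled system is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\dd y+\cA y\dt=[f(\omega,t,x,J_my)+\chi_{G_0}u]\dt+[g(\omega,t,x,J_{m-1}y)+\chi_{G_1}U]\dB(t),\\
&y(0)=y_0\in L^2(G).
\end{aligned}
\right.
\end{equation}
We use two sets of assumptions.
\begin{itemize}
\item[${\bf (A')}$] The functions $f$ and $g$ are progressively measurable. They vanish when their last argument is zero, and they are Lipschitz in that argument with a constant $\kappa$ independent of $(\omega,t,x)$.
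\item[${\bf (A)}$] Assumption ${\rm (A')}$ holds, and $f$ depends on $J_{m-1}y$ only.
\end{itemize}
No continuity in $(t,x)$ is required. For $u,U\in L^2_{\mathbb F}(0,T;L^2(G))$, system (\ref{sys}) has a unique solution in $L^2_{\mathbb F}(\Omega;C([0,T];L^2(G)))\cap L^2_{\mathbb F}(0,T;H_0^m(G))$; see \cite{LZ}. We write $\|(u,U)\|$ for the norm of the control pair. Case (I) with $G_1=G$ is the system of \cite{ZGY}, apart from the restrictions on $g$ discussed in Remark \ref{limits}.

The system is {\it null controllable} at time $T$ if every $y_0$ can be driven to $y(T)=0$, $\mathbb P$-a.s. It is {\it approximately null controllable} at time $T$ if $\inf_{u,U}\|y(T)\|_\Omega=0$ for every $y_0$. The {\it cost} $\mathcal C(T)\in[0,\infty]$ is the infimum of the constants $C$ such that every $y_0$ has a null control with $\|(u,U)\|\le C\|y_0\|$.

We measure the size of $E$ by its thickness and its thinness exponent,
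\begin{equation}\label{thick}
\gamma_E(r)=\inf_{D(x,r)\subset G}\frac{|E\cap D(x,r)|}{|D(x,r)|},\qquad
\alpha(E)=\limsup_{r\to0}\frac{\log\log(e/\gamma_E(r))}{\log(1/r)}\in[0,\infty].
\end{equation}
Thus $\alpha(E)$ is the infimum of the numbers $a>0$ such that $\gamma_E(r)\ge\exp(-r^{-a})$ for all small $r$.

All our negative results concern a single linear system,
\begin{equation}\label{model}
\dd y+\cA y\dt=\chi_{G_0}u\dt+[b(t,x)y+\chi_{G_1}U]\dB(t),\qquad y(0)=y_0 .
\end{equation}
The coefficient $b$ is defined in (\ref{defb}). It is deterministic, it does not depend on $G_0$ or $G_1$, and its supremum norm can be taken arbitrarily small.

\begin{theorem}\label{approx}
The following statements are equivalent.
\begin{itemize}
\item[{\rm (i)}] $|E\cap D|>0$ for every ball $D\subset G$.
\item[{\rm (ii)}] For all $f,g$ satisfying {\rm (A)}, system $(\ref{sys})$ is approximately null controllable at every time $T>0$.
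\item[{\rm (iii)}] System $(\ref{model})$ is approximately null controllable at some time $T>0$.
\end{itemize}
\end{theorem}

The main result is the following.

\begin{theorem}\label{null}
Write $\alpha=\alpha(E)$.
\begin{itemize}
\item[{\rm (a)}] Suppose that $\alpha<2m$ and that {\rm (A)} holds. Then $(\ref{sys})$ is null controllable at every time $T>0$. For each $a\in[1,2m)$ with $a>\alpha$, there is a constant $C$ such that
\[
\mathcal C(T)\le\exp\big(CT^{-a/(2m-a)}\big),\qquad 0<T\le1 .
\]
\item[{\rm (b)}] If $\alpha>2m$, then in $(\ref{model})$ the state $y_0\equiv1$ cannot be driven to zero at any time.
\item[{\rm (c)}] If $0<\alpha\le2m$, then the cost for $(\ref{model})$ satisfies
\[
\limsup_{T\to0}\frac{\log\log(e+\mathcal C(T))}{\log(1/T)}\ge\frac{\alpha}{2m-\alpha}\in(0,\infty].
\]
\end{itemize}
Consequently, $\alpha(E)<2m$ if and only if every system satisfying {\rm (A)} has a cost bound $\mathcal C(T)\le\exp(CT^{-\beta})$ on $(0,1]$ with some finite $C$ and $\beta$.
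\end{theorem}

The drift in \cite{ZGY} depends on $y$, $y_x$ and $y_{xx}$. The next result covers that drift, and also drifts $f(y,\nabla y)$ for the heat equation.

\begin{theorem}\label{top}
Assume ${\rm (A')}$. Suppose that $\gamma_{G_1}(r)\ge r^{\sigma}$ for some $\sigma\in(0,1)$ and all small $r$. Then $(\ref{sys})$ is null controllable at every time $T>0$, and $\mathcal C(T)\le\exp(CT^{-1/(2m-1)})$ for $0<T\le1$.
\end{theorem}

\begin{remark}
Consider the open sets
\[
G_1=G\cap\bigcup_{n\ge n_0}\ \bigcup_{j\in\mathbb Z^d}D(2^{-n}j,\rho_n).
\]
If $\rho_n=2^{-n}n^{-2}$, then $\gamma_{G_1}(r)\ge c|\log r|^{-2d}$ for small $r$, and $|G_1|\to0$ as $n_0\to\infty$. Thus Theorem \ref{top} applies to open sets of arbitrarily small measure.

If $\rho_n=\exp(-2^{an})$, $n_0$ is large and $G_0$ is not dense, then $\alpha(E)=a$. Indeed, every ball of radius $C2^{-n}$ contains a ball of generation $n$, while the central parts of most dyadic cubes of side $2^{-n}$ meet later generations only. In case (I), therefore, intervals of length $\exp(-h^{-a})$ placed at spacing $h$, for all small dyadic $h$, suffice when $a<4$ and do not suffice when $a>4$.
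\end{remark}

\begin{remark}\label{limits}
Three restrictions should be noted.
\begin{itemize}
\item[{\rm (1)}] When $\alpha(E)=2m$ we exclude every cost bound $\exp(CT^{-\beta})$, but we do not decide null controllability itself.
\item[{\rm (2)}] We do not claim that the density condition in Theorem \ref{top} is optimal.
\item[{\rm (3)}] When $G_1=G$, the control $U$ can simply cancel $g$. For this reason \cite{ZGY} allows $g$ to depend on $y_{xx}$ and not to vanish at zero. We treat neither possibility.
\end{itemize}
\end{remark}

The necessity statements all follow from one inequality.

\begin{theorem}\label{lower}
For every $\eps\in(0,1)$ there are $c,r_0>0$ with the following property. For every $T>0$, every ball $I\subset G$ of radius $r\le r_0$ and every control pair, the solution of $(\ref{model})$ with $y_0\equiv1$ satisfies
\begin{equation}\label{lowerest}
\|y(T)\|_\Omega+|E\cap I|^{1/(d+2)}\|(u,U)\|\ge cT\exp\big(-2r^{-\eps}-2Tr^{-2m(1+\eps)}\big).
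\end{equation}
\end{theorem}

Let us describe the proofs. A Carleman estimate with parameter $\tau$ provides a global diffusion control under which the state decays at rate $\tau^{2m}$. We divide $G$ into cells slightly smaller than $1/\tau$, and in each cell we move the mass of this control onto $E$. After a correction, the error is a high-frequency noise, which the equation dissipates. The new control is huge in $L^2$, but it is no larger than the old one in $L^1$. We therefore solve the nonlinear problem in a norm that is locally $L^1$ in space. The thickness of $E$ then enters the cost but not the decay. A cost $\exp(\tau^{a})$ is compensated by the decay rate $\tau^{2m}$ when $a<2m$.

Conversely, Theorem \ref{lower} says that, in a ball of radius $r$ free of controls, the noise prevents any decay much faster than the rate $r^{-2m}$, whatever is done outside the ball.

Several ingredients come from earlier work. Carleman weights that do not degenerate at $t=0$ were introduced in \cite{BEG}, and they were combined with Banach's fixed point theorem in \cite{HLP,ZGY}. Section 2 is a variant of those estimates, and we prove it because we need its exact scaling. The iteration in time goes back to Lebeau and Robbiano \cite{LR}. Thickness at a single scale characterizes the control sets of the deterministic heat equation on $\RR^d$ \cite{EV,WWZZ}, and cell averages were used for deterministic feedback in \cite{AT}. The lower bound shares with \cite{HL} the principle that noise created far from the controls cannot be cancelled quickly. The argument in \cite{HL} uses the positivity of the heat semigroup, which is not available when $m=2$.

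Section 2 contains the Carleman estimate. Section 3 proves the positive results, and Section 4 the negative ones.

\section{A Carleman estimate and the problem with a global diffusion control}

Fix an open ball $G'$ whose closure lies in the interior of $G_0$. By \cite[Lemma 1.1]{FI}, there is $\eta_0\in C^\infty(\overline G)$ that is positive in $G$, vanishes on $\partial G$, and satisfies $|\nabla\eta_0|\ge1$ on $\overline G\setminus G'$. For $\mu,\tau\ge1$, set
\[
\phi=e^{\mu\eta_0},\qquad \xi=\tau\mu\phi,\qquad k=\tau\nabla\phi=\xi\nabla\eta_0,\qquad\lambda=\tau^{2m},
\]
and define $S_0$ and $A_0$ by $S_0\pm A_0=e^{\pm\tau\phi}\cA e^{\mp\tau\phi}$. On the domain of $\cA$, the operator $S_0$ is symmetric and $A_0$ is antisymmetric. Integration by parts and interpolation give a constant $K\ge3$, depending on $\mu$, such that
\begin{equation}\label{garding}
\la S_0w,w\ra\ge\tfrac12\|\nabla^mw\|^2-(K-2)\lambda\|w\|^2 .
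\end{equation}

\begin{lemma}\label{elliptic}
One can fix $\mu$ so that the following holds for all large $\tau$. If $0\le\nu\le K\lambda$, $S=S_0-\lambda+\nu$ and $w\in H^{2m}(G)\cap H_0^m(G)$, then
\begin{equation}\label{ell}
\|Sw\|^2+2\la S_0w,A_0w\ra\ge2\tau^{4m-1}\|w\|^2-C\tau^{4m-1}\|w\|^2_{L^2(G')}.
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{elliptic}:]
{\it Case (I).} Write $w_i=\partial_x^iw$ and $\mathcal E_j=\sum_{i\le j}\tau^{7-2i}\|w_i\|^2$. Expanding $(\partial_x\mp k)^4$, we find
\begin{align*}
S_0w&=w_4+6k^2w_2+12kk'w_1+(k^4+3k'^2+4kk'')w,\\
A_0w&=-4kw_3-6k'w_2-4(k^3+k'')w_1-(6k^2k'+k''')w .
\end{align*}
The integral of a term $O(\tau^n)w_iw_j$ with $n+i+j\le6$ is $O(\tau^{-1})\mathcal E_4$. We integrate the remaining terms by parts. Since $w=w_1=0$ on $\partial G$, this gives
\begin{align*}
2\la S_0w,A_0w\ra={}&16\int_Gk'\big(w_3^2+3k^2w_2^2+3k^4w_1^2+k^6w^2\big)\dx\\
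&-\Big[4kw_3^2+12k'w_2w_3+20k^3w_2^2\Big]_0^1+O(\tau^{-1})\mathcal E_4 .
\end{align*}
As $k(0)>0>k(1)$, the boundary contribution is nonnegative for large $\tau$. Fix $\mu$ so that $k'=\xi(\mu\eta_0'^2+\eta_0'')\ge\tau$ outside $G'$. There we also have $|k|\ge\tau$. For any $\delta>0$, interpolation on $G'$ bounds the first term from below by
\[
16\mathcal E_3-C\sum_{i\le3}\tau^{7-2i}\|w_i\|^2_{L^2(G')}\ge16\mathcal E_3-\delta\mathcal E_4-C_\delta\tau^7\|w\|^2_{L^2(G')}.
\]
The formula for $S_0$ shows that $\mathcal E_4\le C\tau^{-1}\|Sw\|^2+C\mathcal E_3$. We obtain (\ref{ell}) by taking $\delta$ small and then $\tau$ large.

{\it Case (II).} Now $S_0=-\Delta-|k|^2$ and $A_0=2k\cdot\nabla+\operatorname{div}k$. With $n$ the outer normal,
\[
2\la S_0w,A_0w\ra=\int_G\big[4\nabla k(\nabla w,\nabla w)+4\nabla k(k,k)w^2-(\Delta\operatorname{div}k)w^2\big]\dx-2\int_{\partial G}k\cdot n\,|\partial_nw|^2 .
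\]
Here $k\cdot n\le0$ and $\nabla k=\xi(\mu\nabla\eta_0\otimes\nabla\eta_0+\nabla^2\eta_0)$. Let $C_0$ denote constants independent of $\mu$. The last expression is at least
\[
-C_0\int_G\xi|\nabla w|^2\dx+\int_G(4\mu|\nabla\eta_0|^4-C_0)\xi^3w^2\dx-C\tau\|w\|^2 .
\]
Since $\nu\ge0$ and $\xi\ge\tau$,
\[
\int_G\xi|\nabla w|^2\dx\le\la Sw,\xi w\ra+C_0\int_G\xi^3w^2\dx+C\tau\|w\|^2 .
\]
Hence the left side of (\ref{ell}) is at least $\int_G(4\mu|\nabla\eta_0|^4-C_0)\xi^3w^2\dx-C\tau^2\|w\|^2$. It suffices to take $4\mu\ge C_0+3$.
\end{proof}

From now on $\mu$ and $K$ are fixed and $\tau$ is large. On $[0,\infty)\times G$ we define
\[
\nu(t)=K\lambda e^{-\tau^{2m-1}t/K},\qquad \ell(t,x)=\tau\phi(x)-\lambda t+\int_0^t\nu(s)\,\dd s,\qquad\theta=e^\ell .
\]
Then $|\nu'|\le\tau^{4m-1}$ and $\int_0^\infty\nu\dt=K^2\tau$. For $s\ge0$ we have
\begin{equation}\label{weight}
e^{\lambda t-C\tau}\le\theta^{-1}(t,x)\le e^{\lambda t},\qquad
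\theta^{-1}(t+s,x)\le e^{\lambda s+C\tau|x-x'|}\,\theta^{-1}(t,x').
\end{equation}

By a {\it test process} we mean a continuous adapted process $z$ that takes values in the span of finitely many eigenfunctions of $\cA$, vanishes after a deterministic time, and satisfies
\[
\dd z=(\cA z-\Phi)\dt+Z\dB
\]
with square integrable adapted processes $\Phi$ and $Z$.

\begin{lemma}\label{carleman}
Every test process satisfies
\begin{equation}\label{carl}
\begin{split}
&\lambda\|\theta(0)z(0)\|_\Omega^2+\tau^{4m-1}\EE\int_0^\infty\|\theta z\|^2\dt\\
&\qquad\le C\,\EE\int_0^\infty\big(\|\theta\Phi\|^2+\tau^{4m-1}\|\chi_{G'}\theta z\|^2+\lambda\|\theta Z\|^2\big)\dt .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{carleman}:]
Let $w=\theta z$ and $S=S_0-\lambda+\nu(t)$. Then
\[
\dd w=(Sw+A_0w-\theta\Phi)\dt+\theta Z\dB .
\]
It\^o's formula for $\la Sw,w\ra$, together with $\la w,A_0w\ra=0$, gives
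\begin{align*}
&\EE\la Sw,w\ra(0)+\EE\int_0^\infty\big(2\|Sw\|^2+2\la S_0w,A_0w\ra+\nu'\|w\|^2\big)\dt\\
&\qquad=\EE\int_0^\infty\big(2\la Sw,\theta\Phi\ra-\la S\theta Z,\theta Z\ra\big)\dt .
\end{align*}
By (\ref{garding}), $S(0)\ge\lambda$ and $S(t)\ge-K\lambda$. Young's inequality and Lemma \ref{elliptic} now yield (\ref{carl}).
\end{proof}

For an adapted process $F$ on $(0,\infty)\times G$, put
\[
[F](x)=\Big(\EE\int_0^\infty\theta^{-2}(t,x)|F(t,x)|^2\dt\Big)^{1/2},
\]
and extend $[F]$ by zero outside $G$. Let $X_2$ be the space of adapted processes with $\|F\|_{X_2}:=\|[F]\|_{L^2}<\infty$.

Suppose that $\dd y+\cA y\dt=F\dt+N\dB$ with $y,F,N\in X_2$. Apply It\^o's formula to $\|\theta^{-1}y\|^2$, and use (\ref{garding}), the bound $\ell_t\ge-\lambda$ and interpolation. This gives the energy estimate
\begin{equation}\label{energy}
\sum_{i\le m}\tau^{m-i}\|\nabla^iy\|_{X_2}\le C\big(\tau^m\|y\|_{X_2}+\tau^{-m}\|F\|_{X_2}+\|N\|_{X_2}+\|y(0)\|_\Omega\big).
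\end{equation}

\begin{lemma}\label{global}
There is a linear map $(y_0,F)\mapsto(y,u,N)$, defined for $y_0\in L^2_{\mathcal F_0}(\Omega;L^2(G))$ and $F\in X_2$, such that $u$ vanishes outside $G'$,
\begin{equation}\label{lin}
\dd y+\cA y\dt=(F+u)\dt+N\dB,\qquad y(0)=y_0,
\end{equation}
and
\begin{equation}\label{linest}
\sum_{i\le m}\tau^{m-i}\|\nabla^iy\|_{X_2}+\tau^{\frac12-m}\|u\|_{X_2}+\|N\|_{X_2}\le C\big(\tau^{\frac12-m}\|F\|_{X_2}+\|y_0\|_\Omega\big).
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{global}:]
Give the test processes the norm defined by the right side of (\ref{carl}). By that estimate, the functional
\[
z\mapsto\EE\la y_0,z(0)\ra+\EE\int_0^\infty\la F,z\ra\dt
\]
has norm at most $C(\tau^{-m}\|y_0\|_\Omega+\tau^{\frac12-2m}\|F\|_{X_2})$. Its Riesz representative in the completion provides adapted processes $y,u,N$. They depend linearly on the data, $u$ vanishes outside $G'$, and
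\begin{equation}\label{dual}
\EE\int_0^\infty\big(\la y,\Phi\ra-\la u,z\ra-\la N,Z\ra\big)\dt=\EE\la y_0,z(0)\ra+\EE\int_0^\infty\la F,z\ra\dt .
\end{equation}
They also satisfy (\ref{linest}) without the terms $i\ge1$.

By It\^o's formula, the solution of (\ref{lin}) with these $u$ and $N$ satisfies (\ref{dual}) as well. Every square integrable adapted $\Phi$ with finitely many modes and bounded time support comes from a test process, obtained by solving a linear backward equation. Hence $y$ coincides with that solution. The remaining terms of (\ref{linest}) are bounded by (\ref{energy}).
\end{proof}

\section{The proof of the positive results}

\subsection{Estimates in a local $L^1$ norm}

Let $\rho_q(x)=q^de^{-q|x|}$ for $q>0$. We denote by $X_1$ the Banach space of adapted processes with
\[
\|F\|_{X_1}:=\|\rho_\tau*[F]\|_{L^2(\RR^d)}<\infty .
\]
Uniformly in $\tau$,
\begin{equation}\label{embed}
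\|[F]\|_{L^1}\le C\|F\|_{X_1}\le C\|F\|_{X_2}.
\end{equation}
A pointwise bound $[F_1]\le\Theta\,\rho_q*[F_2]$ implies $\|F_1\|_{X_p}\le C\Theta\|F_2\|_{X_p}$ for $p=1,2$, uniformly in $q$. If $q=\tau$, it also implies $\|F_1\|_{X_2}\le\Theta\|F_2\|_{X_1}$.

The space $X_2$ is dense in $X_1$, and the linear operators below are extended to $X_1$ by continuity. Equations with data in $X_1$ are understood after testing against the eigenfunctions of $\cA$. Their solutions are given by Duhamel's formula.

The kernel $\cK(s,x,x')$ of $e^{-s\cA}$ satisfies the classical estimate \cite{EI}
\begin{equation}\label{gauss}
|\nabla_x^i\cK(s,x,x')|\le Cs^{-\frac{d+i}{2m}}\exp\Big(-c\Big(\frac{|x-x'|^{2m}}{s}\Big)^{\frac1{2m-1}}\Big),\qquad 0<s\le1,\quad i\le2m .
\end{equation}
By symmetry and the semigroup property, it follows that for every $A>0$, $n\ge0$ and $i,j\le m$,
\begin{equation}\label{kernel}
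|\partial_s^n\nabla_x^i\nabla_{x'}^j\cK(s,x,x')|\le C_{A,n}\,s^{-n-\frac{d+i+j}{2m}}\exp\big(-A|x-x'|s^{-\frac1{2m}}\big),\qquad 0<s\le 1 .
\end{equation}

Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Define
\begin{align*}
\cI F(t)&=\int_0^t\zeta(\lambda(t-s))e^{-(t-s)\cA}F(s)\,\dd s,\\
\cM W(t)&=\int_0^t\zeta(\lambda(t-s))e^{-(t-s)\cA}W(s)\dB(s).
\end{align*}
Define $\cI'$ and $\cM'$ in the same way, with $\lambda\zeta'$ in place of $\zeta$. Then $y=\cI F+\cM W$ solves
\begin{equation}\label{IMeq}
\dd y+\cA y\dt=(F+\cI'F+\cM'W)\dt+W\dB,\qquad y(0)=0 .
\end{equation}

Fix $\eps\in(0,\frac12)$ and an integer $L$ with $2m\eps L\ge m+2$. Constants may now depend on $\eps$. We introduce a cell size and a high-pass filter:
\[
r=\tau^{-1-2\eps},\qquad h=\tau^{-2m(1+\eps)},\qquad \cQ=(\mathrm{Id}-e^{-h\cA})^L .
\]

\begin{lemma}\label{conv}
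For $p=1,2$, the operator $\cQ$ is bounded on $X_p$ uniformly in $\tau$, and
\begin{align}
&\|\nabla^i\cI F\|_{X_p}\le C\tau^{i-2m}\|F\|_{X_p}\qquad(i\le m),\label{c1}\\
&\|\nabla^i\cM W\|_{X_p}\le C\tau^{i-m}\|W\|_{X_p}\qquad(i<m,\ \text{or}\ i=m\ \text{and}\ p=2),\label{c2}\\
&\|\cI'F\|_{X_2}\le C\|F\|_{X_1},\qquad\|\cM'\cQ W\|_{X_2}\le C\tau^{-2}\|W\|_{X_1}.\label{c3}
\end{align}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{conv}:]
Let $q\ge\tau$. Consider the part of $\nabla^i\cI F$ or $\nabla^i\cM W$ in which $t-s\in[\frac12q^{-2m},q^{-2m}]$. By (\ref{kernel}), its kernel is bounded by $Cq^{d+i}e^{-Aq|x-x'|}$. For large $A$, this absorbs the variation of the weight in (\ref{weight}). We use Minkowski's inequality, and also It\^o's isometry in the stochastic case. The brackets $[\,\cdot\,]$ of the two parts are then at most
\begin{equation}\label{block}
Cq^{i-2m}\rho_q*[F]\qquad\text{and}\qquad Cq^{i-m}\rho_q*[W],
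\end{equation}
respectively. Summation over $q=2^{j/(2m)}\tau$, $j\ge0$, gives (\ref{c1}), and also (\ref{c2}) for $i<m$.

The operators $\cI'$ and $\cM'$ involve only the block $q=\tau$. Thus
\[
[\cI'F]\le C\rho_\tau*[F],\qquad[\cM'W]\le C\tau^m\rho_\tau*[W].
\]
This proves the first bound in (\ref{c3}). Combined with (\ref{IMeq}) and (\ref{energy}), it also proves (\ref{c2}) for $i=m$ and $p=2$. Next,
\[
e^{-s\cA}\cQ=\int_{[0,h]^L}\cA^Le^{-(s+s_1+\dots+s_L)\cA}\,\dd s_1\cdots\dd s_L .
\]
On the block $q=\tau$, estimate (\ref{kernel}) therefore gives an extra factor $C(h\lambda)^L\le C\tau^{-m-2}$. This proves the second bound in (\ref{c3}).

Finally, $\mathrm{Id}-\cQ$ is a fixed linear combination of the operators $e^{-jh\cA}$, $1\le j\le L$. These are bounded on $X_p$ by (\ref{kernel}) and (\ref{weight}).
\end{proof}

\subsection{Moving the diffusion control}

Choose a maximal $2r$-separated subset $\{x_j\}$ of $\{x\in G:\operatorname{dist}(x,\partial G)\ge r\}$. Partition $G$ into cells $\cO_j$ by assigning each point to a nearest $x_j$. Since $G$ is smooth,
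\[
D(x_j,r)\subset\cO_j\subset D(x_j,Cr).
\]
Let $E'\subset G$ be a measurable set with $\gamma:=\gamma_{E'}(r)>0$, and define
\[
\Pi V=\sum_j\frac{\chi_{E'\cap\cO_j}}{|E'\cap\cO_j|}\int_{\cO_j}V\dx .
\]
The next lemma replaces an arbitrary noise $N$ by one that vanishes outside $E'$. The error lies in the range of the filter $\cQ$.

\begin{lemma}\label{move}
For large $\tau$ there is a linear map $N\mapsto(V,W)$ on $X_1$ such that $\Pi V=N+\cQ W$ and
\begin{align}
&\|W\|_{X_1}\le C\|N\|_{X_1},\qquad\|\Pi V\|_{X_2}\le C\gamma^{-\frac12}r^{-\frac d2}\|N\|_{X_1},\label{m1}\\
&\|W\|_{X_2}\le C\gamma^{-\frac12}\|N\|_{X_2}.\label{m2}
\end{align}
Neither $C$ nor the lower bound for $\tau$ depends on $E'$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{move}:]
Since $r\tau\le1$, the functions $\theta(t,\cdot)$ and $\rho_\tau(x-\cdot)$ vary by a bounded factor on each cell. Hence $[\Pi V]\le C\,\Pi[V]$. As $\Pi$ preserves the integral over each cell, it follows that $\|\Pi V\|_{X_1}\le C\|V\|_{X_1}$. From $|E'\cap\cO_j|\ge c\gamma r^d$ we also get
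\[
\|\Pi V\|_{X_2}^2\le\frac{C}{\gamma r^d}\sum_j\Big(\int_{\cO_j}[V]\dx\Big)^2\le\frac C\gamma\min\big\{r^{-d}\|V\|_{X_1}^2,\ \|V\|_{X_2}^2\big\}.
\]

Let $\cK_*$ be the kernel of $\mathrm{Id}-\cQ$. For $x'\in\cO_j$, the kernel of $(\mathrm{Id}-\cQ)(\Pi-\mathrm{Id})$ at $(x,x')$ is
\[
\frac1{|E'\cap\cO_j|}\int_{E'\cap\cO_j}\big(\cK_*(x,x'')-\cK_*(x,x')\big)\,\dd x'' .
\]
Any two points of a cell are joined in $G$ by a path of length at most $Cr$. With $q=h^{-1/(2m)}=\tau^{1+\eps}$, the gradient bound in (\ref{kernel}) gives
\[
[(\mathrm{Id}-\cQ)(\Pi-\mathrm{Id})V]\le Crq\,\rho_q*[V]=C\tau^{-\eps}\rho_q*[V].
\]
For large $\tau$, a Neumann series therefore solves
\[
V+(\mathrm{Id}-\cQ)(\Pi-\mathrm{Id})V=N,\qquad\|V\|_{X_p}\le2\|N\|_{X_p}\quad(p=1,2).
\]
Set $W=(\Pi-\mathrm{Id})V$. Then $\Pi V=V+W=N+\cQ W$, and the stated bounds follow.
\end{proof}

\subsection{One control cycle}

The essential point of the next proposition is that $\gamma$ does not appear in the bound for the final state.

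\begin{proposition}\label{cycle}
Consider one of the following two situations.
\begin{itemize}
\item[{\rm (1)}] Assumption {\rm (A)} holds and $E'=E$.
\item[{\rm (2)}] The assumptions of Theorem \ref{top} hold, $E'=G_1$, and $\sigma(1+2\eps)\le1-2\eps$.
\end{itemize}
There are constants $\tau_*$ and $C$ with the following property. Let $\tau\ge\tau_*$, and suppose that $\gamma=\gamma_{E'}(\tau^{-1-2\eps})>0$. Let $\tau^{-2m}\le H\le1$ and $t_0\ge0$. Then for every state $y(t_0)\in L^2_{\mathcal F_{t_0}}(\Omega;L^2(G))$ there are controls on $(t_0,t_0+H)$ for which the solution of $(\ref{sys})$ satisfies
\begin{equation}\label{cyc}
\|(u,U)\|\le e^{C\tau}\gamma^{-2}\|y(t_0)\|_\Omega,\qquad\|y(t_0+H)\|_\Omega\le e^{C\tau-\tau^{2m}H/4}\|y(t_0)\|_\Omega .
\end{equation}
\end{proposition}

\begin{proof}[\bf Proof of Proposition \ref{cycle}:]
Nothing above used the triviality of $\mathcal F_0$. We may thus shift time and assume that $t_0=0$. In situation (1) put $p=1$ and $J=J_{m-1}$. In situation (2) put $p=2$ and $J=J_m$.

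{\it Step 1. A linear construction.} Let $F,\Gamma\in X_p$. Let $(y^1,u^1,N)$ be given by Lemma \ref{global} for the data $(y_0,-\cI'F)$, and let $(V,W)$ be given by Lemma \ref{move} for $N-\Gamma$. By (\ref{linest}) and (\ref{c3}),
\begin{equation}\label{NG}
\|N-\Gamma\|_{X_p}\le C\big(\tau^{\frac12-m}\|F\|_{X_p}+\|\Gamma\|_{X_p}+\|y_0\|_\Omega\big).
\end{equation}
By (\ref{IMeq}), the process $y^2=y^1+\cI F+\cM\cQ W$ starts from $y_0$ and solves
\[
\dd y^2+\cA y^2\dt=(F+\cM'\cQ W+u^1)\dt+(\Gamma+\Pi V)\dB .
\]

Write $\Pi V=U+U^0$, where $U=\chi_{G_1}\Pi V$. The remainder $U^0$ vanishes outside $G_0$, and it is zero in situation (2). We imitate it by a drift control. For $\Lambda\ge2\lambda$, define $\eta$ and $y^3$, with zero initial values, by
\[
\dd\eta=-\Lambda\eta\dt+U^0\dB,\qquad \dd y^3+(\cA+2\lambda)y^3\dt=\Lambda\eta\dt-U^0\dB .
\]
On an eigenspace of $\cA$ with eigenvalue $\varsigma>0$, we have $y^3(t)=-\int_0^tk_\varsigma(t-s)U^0(s)\dB(s)$. The Laplace transform of $k_\varsigma$ is $z/((z+\varsigma+2\lambda)(z+\Lambda))$. By Plancherel's theorem,
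\[
\int_0^\infty e^{2\lambda s}k_\varsigma(s)^2\,\dd s=\frac1{2\pi}\int_\RR\frac{(\lambda^2+v^2)\,\dd v}{((\varsigma+\lambda)^2+v^2)((\Lambda-\lambda)^2+v^2)}\le\frac1{\varsigma+\Lambda}.
\]
Since $\varsigma^{(m-1)/m}/(\varsigma+\Lambda)\le\Lambda^{-1/m}$, It\^o's isometry and (\ref{weight}) give
\[
\|J_{m-1}y^3\|_{X_2}\le e^{C\tau}\Lambda^{-\frac1{2m}}\|\Pi V\|_{X_2},\qquad\|\Lambda\eta\|_{X_2}\le e^{C\tau}\Lambda^{\frac12}\|\Pi V\|_{X_2}.
\]
Take $\Lambda=e^{C'\tau}\gamma^{-m}$ with $C'$ large. Then (\ref{m1}) implies
\begin{equation}\label{OU}
\begin{split}
\lambda\|J_{m-1}y^3\|_{X_2}&\le\tau^{-2}\|N-\Gamma\|_{X_1},\\
\|\Lambda\eta\|_{X_2}+\|U\|_{X_2}&\le e^{C\tau}\gamma^{-2}\|N-\Gamma\|_{X_1}.
\end{split}
\end{equation}

Set
\[
y=y^2+y^3,\qquad u=u^1+\Lambda\eta,\qquad R=\cM'\cQ W-2\lambda y^3 .
\]
These processes depend linearly on $(y_0,F,\Gamma)$, and
\begin{equation}\label{lin2}
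\dd y+\cA y\dt=(F+R+\chi_{G_0}u)\dt+(\Gamma+\chi_{G_1}U)\dB,\qquad y(0)=y_0 .
\end{equation}

{\it Step 2. The fixed point.} Consider the map
\[
\mathcal T(F,\Gamma)=\big(f(Jy)-R,\ g(J_{m-1}y)\big)
\]
on $X_p\times X_p$. In situation (1), estimates (\ref{linest}), (\ref{c1})--(\ref{c3}), (\ref{m1}), (\ref{NG}) and (\ref{OU}) give
\[
\|J_{m-1}y\|_{X_1}+\|R\|_{X_1}\le C\tau^{-1}\big(\|F\|_{X_1}+\|\Gamma\|_{X_1}+\|y_0\|_\Omega\big).
\]
In situation (2) we have $\gamma^{-1/2}\le\tau^{\frac12-\eps}$. Using (\ref{m2}) in place of (\ref{m1}), we get
\[
\|J_my\|_{X_2}+\tau\|J_{m-1}y\|_{X_2}+\|R\|_{X_2}\le C\tau^{-\eps}\big(\|F\|_{X_2}+\tau^{\frac12}\|\Gamma\|_{X_2}+\tau^{\frac12}\|y_0\|_\Omega\big).
\]
By linearity, the same bounds hold for differences, with $y_0=0$. Hence $\mathcal T$ is a contraction for large $\tau$. In situation (2) we use the norm $\|F\|_{X_2}+\tau^{1/2}\|\Gamma\|_{X_2}$ for this purpose.

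At the fixed point, (\ref{lin2}) becomes (\ref{sys}). Since $f(0)=g(0)=0$, we obtain
\begin{equation}\label{fixed}
\|Jy\|_{X_p}\le C\tau\|y_0\|_\Omega,\qquad\|u\|_{X_2}+\|U\|_{X_2}\le e^{C\tau}\gamma^{-2}\|y_0\|_\Omega .
\end{equation}

{\it Step 3. Switching off the controls.} Let $\zeta_H(t)=\zeta(2t/H)$. Let $\hat y$ be the usual finite energy solution of (\ref{sys}) with the controls $(\zeta_Hu,\zeta_HU)$. By (\ref{fixed}) and (\ref{weight}), these controls satisfy the first bound in (\ref{cyc}). We prove the second bound for $\hat y$. Put
\[
|F|_p=\Big\|\Big(\EE\int_0^H|F(t,\cdot)|^2\dt\Big)^{1/2}\Big\|_{L^p(G)} .
\]
The process $\zeta_Hy$ solves the same equation as $\hat y$, up to an additional term $R_1\dt+R_2\dB$, where
\[
R_1=\zeta_H'y+\zeta_Hf(Jy)-f(\zeta_HJy),\qquad R_2=\zeta_Hg(J_{m-1}y)-g(\zeta_HJ_{m-1}y).
\]
Both vanish outside $[H/4,H/2]$ and are bounded by $CH^{-1}|Jy|$. By (\ref{weight}), (\ref{embed}) and (\ref{fixed}),
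\[
|R_1|_p+|R_2|_p\le e^{C\tau-\lambda H/4}\|y_0\|_\Omega .
\]

We claim that
\begin{equation}\label{stab}
|J(\hat y-\zeta_Hy)|_p\le C(|R_1|_p+|R_2|_p).
\end{equation}
For $p=2$ this is the ordinary energy estimate. For $p=1$, insert a factor $e^{-\Lambda_0t}$ in the norm $|\cdot|_1$ and use Duhamel's formula for the difference. We decompose the time lag as in (\ref{block}). The deterministic and the stochastic convolution, followed by $J_{m-1}$, then have norms at most
\[
C\sum_{j\ge0}2^{-j/(2m)}\exp(-\Lambda_02^{-j-1}).
\]
This tends to zero as $\Lambda_0\to\infty$. The left side of (\ref{stab}) is finite, so the Lipschitz terms can be absorbed for some $\Lambda_0$ depending only on $G$ and $\kappa$. This proves (\ref{stab}).

Since $\zeta_H=0$ on $[H/2,H]$, estimate (\ref{stab}) and Minkowski's inequality give
\begin{equation}\label{L1small}
\Big(\EE\int_{H/2}^H\|\hat y\|_{L^1(G)}^2\dt\Big)^{1/2}\le e^{C\tau-\lambda H/4}\|y_0\|_\Omega .
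\end{equation}
No control acts on this interval, so there
\[
\frac{\dd}{\dd t}\EE\|\hat y\|^2+c\,\EE\|\hat y\|_{H^1}^2\le C\,\EE\|\hat y\|^2 .
\]
Multiply by $(t-H/2)^{d+1}$ and integrate. We use Nash's inequality
\[
\|v\|^2\le\delta\|v\|_{H^1}^2+C\delta^{-d/2}\|v\|_{L^1}^2,
\]
with $\delta$ a small multiple of $t-H/2$. The result is
\[
H^{d+1}\EE\|\hat y(H)\|^2\le C\,\EE\int_{H/2}^H\|\hat y\|_{L^1}^2\dt .
\]
As $H\ge\tau^{-2m}$, the second bound in (\ref{cyc}) follows from (\ref{L1small}).
\end{proof}

\subsection{Conclusion}

\begin{proof}[\bf Proof of the implication (i)$\Rightarrow$(ii) in Theorem \ref{approx}:]
The infimum in (\ref{thick}) is attained, so (i) gives $\gamma_E(r)>0$ for all small $r$. Apply Proposition \ref{cycle} with $H=\min\{T,1\}$, use no control after time $H$, and let $\tau\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{null}(a) and Theorem \ref{top}:]
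For Theorem \ref{null}(a), choose $a'>\alpha$ and $\eps$ with $a'(1+2\eps)\le a$. For Theorem \ref{top}, take $a=1$ and choose $\eps$ as in situation (2). In both cases $\gamma\ge\exp(-\tau^a)$ for large $\tau$.

By Proposition \ref{cycle}, there are constants $C_1$ and $C_2$ with the following property. A cycle of length $H=C_2\tau^{a-2m}$ costs at most $e^{C_1\tau^a}$ times the norm of its initial state, and it multiplies that norm by at most $e^{-2C_1\tau^a}$.

Perform these cycles one after another, with $\tau_i=2^{i/a}\tau_0$, $i\ge0$. Their total length is $T'=C\tau_0^{a-2m}$. Given $T\le1$, we arrange that $T'\le T$ by taking $\tau_0$ to be a large multiple of $T^{-1/(2m-a)}$. At the start of cycle $i$, the state has norm at most $\exp(-2C_1(2^i-1)\tau_0^a)\|y_0\|$. Therefore
\[
\|(u,U)\|\le\sum_{i\ge0}\exp\big(C_1(2-2^i)\tau_0^a\big)\|y_0\|\le\exp\big(CT^{-a/(2m-a)}\big)\|y_0\| .
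\]
The controls are square integrable, so $y$ is continuous in $L^2(\Omega;L^2(G))$ up to time $T'$. Hence $y(T')=0$. With zero controls the state then stays at zero.
\end{proof}

\section{The proof of Theorem \ref{lower} and of the negative results}

The weights and parameters in this section are independent of those in Sections 2 and 3.

\subsection{The noise coefficient}

List the dyadic cubes contained in $G$ as $O_1,O_2,\dots$, in order of nonincreasing side. A small cube of side $l$ then has an index between $cl^{-d}$ and $Cl^{-d}$. Fix a nonzero function $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$, and let $\varphi_n$ be its affine transplant to $O_n$.

Put $p_n=(n+2)^{-2}$, $\epsilon_1=1$ and $\epsilon_{n+1}=p_n\epsilon_n$. Define
\[
\Sigma_n'=\bigcup_{j\ge0}[j\epsilon_n,\,j\epsilon_n+\epsilon_{n+1}),\qquad\Sigma_n=\Sigma_n'\setminus\bigcup_{n'>n}\Sigma_{n'}' .
\]
The sets $\Sigma_n$ are pairwise disjoint. Each interval of $\Sigma_n'$ is a union of periods of $\Sigma'_{n'}$ for every $n'>n$, and $\sum p_n<\frac12$. Hence $\Sigma_n$ occupies a fraction at least $p_n/2$ of each interval $[j\epsilon_n,(j+1)\epsilon_n)$. We set
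\begin{equation}\label{defb}
b(t,x)=\kappa_0\sum_{n\ge1}\chi_{\Sigma_n}(t)\varphi_n(x),
\end{equation}
where $\kappa_0>0$ is any constant with $\kappa_0\|\cA^{-1/2}\|\le\frac12$. Thus the noise acts on one cube at a time, and it returns to each cube very frequently.

\subsection{A ball without controls}

\begin{proposition}\label{hole}
For $\eps\in(0,1)$ there are $c,r_0>0$ with the following property. Let $T>0$ and $I=D(x_c,r)\subset G$ with $r\le r_0$. Let $y$ solve $(\ref{model})$ on $(0,2T)$, with $y_0\equiv1$ and with $\chi_{G_0}u=\chi_{G_1}U=0$ in $I$. Then
\[
\|y\|_{L^2(\Omega\times(T,2T)\times G)}\ge cT\exp\big(-2r^{-\eps}-2Tr^{-2m(1+\eps)}\big).
\]
\end{proposition}

\begin{proof}[\bf Proof of Proposition \ref{hole}:]
Put $K=r^{-\eps}$, $k_c=K/r$ and $\lambda=k_c^{2m}$. For a scalar process $X$ and a set $D\subset G$, write
\[
\|X\|_*^2=\EE\int_0^\infty e^{2\lambda t}|X|^2\dt,\qquad\|y\|_D^2=\int_D\|y(\cdot,x)\|_*^2\dx .
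\]
Let $F=\big(\frac{\dd}{\dd t}\zeta(t/2T)\big)y$. Then
\begin{equation}\label{Fbound}
\|F\|_G\le CT^{-1}e^{2\lambda T}\|y\|_{L^2(\Omega\times(T,2T)\times G)} .
\end{equation}
From now on $y$ denotes the truncated process $\zeta(t/2T)y$. It vanishes for $t\ge2T$ and solves
\begin{equation}\label{inI}
\dd y+(-\Delta)^my\dt=F\dt+by\dB\quad\text{in }(0,\infty)\times I,\qquad y(0)=1 .
\end{equation}
By (\ref{Fbound}), it suffices to prove that $\|F\|_G\ge e^{-2K}$. All constants below are independent of $r$, $x_c$, $T$ and the controls, and $o(1)$ refers to $r\to0$.

{\it Step 1. A maximum point.} For $x\in I$, set
\[
\varrho(x)=1-\frac{|x-x_c|^2}{r^2},\quad\Phi(x)=-\frac K{\varrho(x)},\quad k(x)=\frac{K}{r\varrho(x)^2},\quad D_x=D\Big(x,\frac1{k(x)}\Big).
\]
Then $D_x\subset I$ and $\nabla\Phi(x)=-2k(x)(x-x_c)/r$. The function $e^{\Phi(x)}\|y\|_{D_x}$ is continuous and tends to zero at $\partial I$. Let $x_0$ be a maximum point, and put
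\[
k=k(x_0),\quad v=\|y\|_{D_{x_0}},\quad M=(\log k)^2,\quad\delta=M/k,\quad h=\delta^{2m},\quad R=M^{2m}\delta .
\]
We have
\begin{equation}\label{kbig}
k\ge k_c\ge1/r,\qquad K/\varrho(x_0)\ge k^{\eps/2}.
\end{equation}
Consequently $R/(r\varrho(x_0))\le M^{2m+1}k^{-\eps/2}=o(1)$. Hence $D(x_0,3R)\subset I$, and on this ball
\[
k(x)=(1+o(1))k,\qquad\nabla\Phi(x)=\nabla\Phi(x_0)+o(k).
\]
For $x\in D(x_0,2R)$, maximality gives
\begin{equation}\label{peak}
\|y\|_{D_x}\le e^{\Phi(x_0)-\Phi(x)}v\le e^{3k|x-x_0|}v .
\end{equation}
Covering by balls $D_x$, we deduce that
\begin{equation}\label{growth}
\|y\|_{D(x_0,\rho)}\le C(k\rho)^{d/2}e^{3k\rho}v,\qquad1/k\le\rho\le2R .
\end{equation}

{\it Step 2. A test function.} The kernel $\cK_0(s,x)$ of $e^{-s(-\Delta)^m}$ on $\RR^d$ satisfies (\ref{gauss}), and it is positive at $x=0$. Fix $c_0\in(0,1)$ such that $\cK_0(s,x)\ge c>0$ for $\frac12\le s\le1$ and $|x|\le2c_0$. Fix also a nonzero nonnegative function $\psi\in C_c^\infty(D(0,c_0/4))$.

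Let ${\bf e}$ be the unit vector pointing from $x_0$ to $x_c$, chosen arbitrarily if $x_0=x_c$. Put $x_1=x_0+c_0\delta{\bf e}$ and
\[
\psi_1(x)=\psi\Big(\frac{x-x_1}\delta\Big),\qquad\Psi(s)=\eta_R\,e^{-(h-s)(-\Delta)^m}\psi_1\qquad(0\le s\le h).
\]
Here $\eta_R$ is a standard cutoff, equal to $1$ on $D(x_0,R)$ and supported in $D(x_0,2R)$. Then $\Psi(h)=\psi_1$, $|\nabla^j\Psi|\le C_jk^j$, and
\begin{equation}\label{positive}
\Psi(s,x)\ge c\qquad\text{for }0\le s\le k^{-2m}\text{ and }x\in D':=D(x_0,2/k).
\end{equation}

The error $\mathcal E=-\Psi_s+(-\Delta)^m\Psi$ is supported in $R\le|x-x_0|\le2R$. By (\ref{gauss}),
\[
|\mathcal E|\le k^C\exp\big(-cM^{4m^2/(2m-1)}\big).
\]
Now $kR=M^{2m+1}$ and $4m^2/(2m-1)>2m+1$. So (\ref{growth}) gives
\begin{equation}\label{tail}
\|\la y,\mathcal E(s)\ra\|_*\le e^{-M}v,\qquad0\le s\le h .
\end{equation}

We also claim that
\begin{equation}\label{gain}
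e^{-\lambda h}\|\la y,\psi_1\ra\|_*\le k^Ce^{-c_0M/2}v .
\end{equation}
Suppose first that $|x_0-x_c|\le r/2$. Then $k\le2k_c$, so $\lambda h\ge(M/2)^{2m}$, and (\ref{gain}) follows from (\ref{growth}) with $\rho=2\delta$. Otherwise $\nabla\Phi(x_0)$ has direction ${\bf e}$ and length at least $k$. Then $\Phi\ge\Phi(x_0)+c_0M/2$ on the support of $\psi_1$, and (\ref{gain}) follows from the first inequality in (\ref{peak}).

{\it Step 3. A bound for the noise near $x_0$.} For $t_0>-h$, let $t_0^+=\max\{t_0,0\}$. Apply It\^o's formula to $\la y(t),\Psi(t-t_0)\ra$. By (\ref{inI}),
\begin{align*}
\int_{t_0^+}^{t_0+h}\la by,\Psi(t-t_0)\ra\dB={}&\la y(t_0+h),\psi_1\ra-\la y(t_0^+),\Psi(t_0^+-t_0)\ra\\
&+\int_{t_0^+}^{t_0+h}\big(\la y,\mathcal E(t-t_0)\ra-\la F,\Psi(t-t_0)\ra\big)\dt .
\end{align*}
The second term on the right is $\mathcal F_{t_0^+}$-measurable, so it is orthogonal to the left side. The second moment of the left side is therefore at most that of the sum of the other two terms. Multiply this inequality by $e^{2\lambda t_0}$ and integrate in $t_0$. We obtain
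\begin{align*}
\int_0^he^{-2\lambda s}\|\la by,\Psi(s)\ra\|_*^2\,\dd s\le{}&Ce^{-2\lambda h}\|\la y,\psi_1\ra\|_*^2\\
&+Ch\int_0^h\big(\|\la y,\mathcal E(s)\ra\|_*^2+\|\la F,\Psi(s)\ra\|_*^2\big)\,\dd s .
\end{align*}
Recall that $\lambda k^{-2m}\le1$. By (\ref{tail}) and (\ref{gain}), there is $s\in[0,k^{-2m}]$ such that
\begin{equation}\label{noise}
\|\la by,\Psi(s)\ra\|_*\le k^C\big(e^{-c_0M/2}v+\|F\|_G\big).
\end{equation}

{\it Step 4. Recovering the state from the noise.} Fix a dyadic number $l\in[k^{-2}/2,k^{-2}]$. Consider the cubes $O_n$ of side $l$ that meet $D_{x_0}$. They lie in $D'$, and there are at most $Ck^d$ of them. Their indices satisfy $p_n\ge k^{-C}$ and $\epsilon_n\le e^{-ck^2}$.

Put $X_n=\la y,\varphi_n\Psi(s)\ra$. By (\ref{defb}), we have $\la by,\Psi(s)\ra=\kappa_0X_n$ on $\Sigma_n$. By (\ref{inI}) and (\ref{growth}),
\[
\dd X_n=a_n\dt+b_n\dB,\qquad\|a_n\|_*+\|b_n\|_*\le k^C(v+\|F\|_G).
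\]
On each interval $[j\epsilon_n,(j+1)\epsilon_n)$, compare $X_n$ with its values on $\Sigma_n$, and bound its oscillation by Doob's inequality. Since $\lambda\epsilon_n\le1$, summation over $j$ gives
\[
\|X_n\|_*^2\le Cp_n^{-1}\|\chi_{\Sigma_n}X_n\|_*^2+C\epsilon_n\big(\|a_n\|_*^2+\|b_n\|_*^2\big).
\]
Thus $\|X_n\|_*$ is also bounded by the right side of (\ref{noise}), with a larger $C$.

By (\ref{positive}), the function $\varphi_n\Psi(s)$ is bounded and nonnegative, and its integral is at least $cl^d$. Poincar\'e's inequality therefore gives
\[
\|y\|_{O_n}^2\le Cl^{-d}\|X_n\|_*^2+Cl^2\|\nabla y\|_{O_n}^2 .
\]
Summing over the cubes, we find
\begin{equation}\label{vsum}
v^2\le k^C\big(e^{-c_0M}v^2+\|F\|_G^2\big)+Ck^{-4}\|\nabla y\|_{D'}^2 .
\end{equation}

To bound the last term, let $\eta_1$ be a cutoff equal to $1$ on $D'$ and supported in $D''=D(x_0,3/k)$. It\^o's formula for $e^{2\lambda t}\int\eta_1^{2m}y^2\dx$, with $\lambda\le k^{2m}$ and $y(0)=1$, gives
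\[
\|\nabla^my\|_{D'}^2\le C\big(k^{2m}\|y\|_{D''}^2+k^{-d}+\|F\|_G^2\big).
\]
By interpolation and (\ref{growth}),
\[
\|\nabla y\|_{D'}^2\le Ck^2\big(v^2+k^{-2m-d}+\|F\|_G^2\big).
\]
Since $M=(\log k)^2$, the terms containing $v^2$ on the right of (\ref{vsum}) can be absorbed. We conclude that
\begin{equation}\label{vfinal}
v\le Ck^{-1-m-d/2}+k^C\|F\|_G .
\end{equation}

{\it Step 5. Comparison with the initial state.} By maximality, $\|y\|_{D_{x_c}}\le e^{K+\Phi(x_0)}v$. Moreover $\Phi(x_0)\le-K$, and $e^{\Phi(x_0)}k^C\le1$ by (\ref{kbig}). Hence (\ref{vfinal}) gives
\begin{equation}\label{upper}
\|y\|_{D_{x_c}}\le Ck_c^{-1-m-d/2}+e^K\|F\|_G .
\end{equation}
Let $\psi_2(x)=\psi(k_c(x-x_c))$. The function $\EE\la y(t),\psi_2\ra$ equals $k_c^{-d}\int\psi\dx$ at $t=0$, and it vanishes for large $t$. We integrate its derivative, using (\ref{inI}) and the Cauchy-Schwarz inequality. This gives
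\[
k_c^{-d}\le C\lambda^{-1/2}k_c^{-d/2}\big(\lambda\|y\|_{D_{x_c}}+\|F\|_G\big).
\]
Therefore $\|y\|_{D_{x_c}}+\|F\|_G\ge ck_c^{-m-d/2}$. For small $r$, this and (\ref{upper}) yield
\[
\|F\|_G\ge ce^{-K}k_c^{-m-d/2}\ge e^{-2K},
\]
as required.
\end{proof}

\subsection{Conclusion}

\begin{proof}[\bf Proof of Theorem \ref{lower}:]
Let $w$ be any solution of (\ref{model}) on an interval $(t_1,t_2)$. Apply It\^o's formula to $\|\cA^{-1/2}w\|^2$. By the choice of $\kappa_0$,
\begin{equation}\label{weak}
\EE\int_{t_1}^{t_2}\|w\|^2\dt\le C\|w(t_1)\|_\Omega^2+C\,\EE\int_{t_1}^{t_2}\big(\|\chi_{G_0}u\|_{H^{-m}}^2+\|\chi_{G_1}U\|_{H^{-m}}^2\big)\dt,
\end{equation}
with $C$ independent of the interval.

Extend the given controls by zero to $(T,2T)$. Let $\tilde y$ be the solution of (\ref{model}) with zero initial state and controls $(\chi_Iu,\chi_IU)$. The embedding $H_0^m(G)\subset L^{2+4/d}(G)$ and H\"older's inequality give
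\[
\|\chi_Dv\|_{H^{-m}}\le C|D|^{1/(d+2)}\|v\|
\]
for measurable $D\subset G$ and $v\in L^2(G)$. Apply (\ref{weak}) to $\tilde y$ on $(0,2T)$ and to $y$ on $(T,2T)$. We obtain
\[
\|y-\tilde y\|_{L^2(\Omega\times(T,2T)\times G)}\le C\big(\|y(T)\|_\Omega+|E\cap I|^{1/(d+2)}\|(u,U)\|\big).
\]
The process $y-\tilde y$ satisfies the assumptions of Proposition \ref{hole}, and (\ref{lowerest}) follows.
\end{proof}

\begin{proof}[\bf End of the proof of Theorem \ref{approx}:]
System (\ref{model}) satisfies (A), so (ii) implies (iii). If (i) fails, there are arbitrarily small balls $I$ with $|E\cap I|=0$. For every $T$, inequality (\ref{lowerest}) then bounds $\|y(T)\|_\Omega$ from below, uniformly in the controls. So (iii) fails.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{null}(b) and (c):]
Let $0<a<\alpha$ and $0<\eps<\min\{a,1\}$. By (\ref{thick}), there are balls $I_n\subset G$, of radii $r_n\to0$, with $|E\cap I_n|\le\exp(-r_n^{-a})$. By (\ref{lowerest}), a control pair that drives $y_0\equiv1$ to zero at time $T$ satisfies
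\begin{equation}\label{costlow}
\|(u,U)\|\ge cT\exp\Big(\frac{r_n^{-a}}{d+2}-2r_n^{-\eps}-2Tr_n^{-2m(1+\eps)}\Big).
\end{equation}

If $\alpha>2m$, choose $a$ and $\eps$ with $a>2m(1+\eps)$. For fixed $T$, the right side of (\ref{costlow}) tends to infinity, so no such control exists. This proves (b).

If $0<\alpha\le2m$, take
\[
T_n=\frac{r_n^{2m(1+\eps)-a}}{4(d+2)} .
\]
For large $n$, inequality (\ref{costlow}) gives
\[
\log\mathcal C(T_n)\ge cr_n^{-a}\ge c\,T_n^{-a/(2m(1+\eps)-a)} .
\]
Letting $a\to\alpha$ and $\eps\to0$ proves (c). The last assertion of the theorem follows from (a), (b) and the case $\alpha=2m$ of (c).
\end{proof}

\end{document}
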